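# Spurious Fits and the Risk Inflation Criterion for Arbitrary Designs in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares with the entropy penalty charges a fixed price for each selected variable. With $d$ candidate variables and error variance $\sigma^2$, the risk inflation criterion (RIC) charges $2\sigma^2\log d$, whereas counting subsets excludes overfitting only at a price of about $\sigma^2(2\log d+\log\log d)$. For Gaussian errors and $d\to\infty$, we show that the second order term has the opposite sign for every design. No design allows $k$ variables to remove more than $k\sigma^2\{2\log d-(1/6-o(1))\log\log d\}$ from the sum of squares of the noise, simultaneously for all $k$ and with probability tending to one. For $k\le(\log d)^{o(1)}$ the coefficient $1/6$ improves to $1$, which is optimal. With known variance, the largest probability that the RIC overfits, over all designs, is asymptotic to $(\pi\log d)^{-1/2}$. Under a condition on the signal strength, the global minimizer of the RIC has the oracle property. The proof rests on an inequality for random shifts that are hard to detect in Gaussian noise.

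Abbreviated Title: The RIC for Arbitrary Designs.

AMS subject classifications: 62J05, 62F12, 60G15.

Key Words and phrases: Best subset selection; Entropy penalty; Mutual information; Oracle property; RIC.

## 1 Introduction

A criterion for variable selection must charge more for a group of irrelevant predictors than the group can earn by fitting noise. Consider the model

$$\mathbf y=\mathbf X\boldsymbol\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\mathbf X$ is a fixed matrix with columns $x_1,\dots,x_d$. The columns may be arbitrarily collinear, and $d$ may exceed $n$. Penalized least squares (PLS) with the entropy, or $L_0$, penalty minimizes

$$\frac1{2n}\|\mathbf y-\mathbf X\mathbf b\|^2+\frac{\lambda_n^2}{2}\,\#\{j:b_j\ne0\}.\tag{1.2}$$

Throughout the paper,

$$a=n\lambda_n^2/\sigma^2,\qquad t=2\log d,\qquad \ell=\log t.$$

The RIC of Foster and George (1994) is the choice $a=t$.

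For fixed $d$, Li (2001, Theorem 3.4) established the oracle property of a root $n$ consistent local minimizer of (1.2) when $a\to\infty$ and $a/n\to0$. He conjectured that the RIC lacks this property when $d$ is finite. Indeed, a single irrelevant column outside the true span improves the criterion with probability $P(\chi^2_1>t)>0$. We ask how small $a$ may be when $d$ grows and nothing is assumed about the irrelevant columns.

Let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$, and call

$$F(S)=\|P_S\varepsilon\|^2/\sigma^2$$

the spurious fit of $S$. When $\boldsymbol\beta=0$, overfitting means that $F(S)>a|S|$ for some $S$. Supersets of a nonempty true model are handled by first projecting out its columns. For an orthogonal design, the critical value of $a$ is the largest of $d$ independent $\chi_1^2$ variables, which is $t-\ell+O_P(1)$. For a correlated design, a group can fit far more than the sum of what its members fit separately.

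To our knowledge, the existing bounds for arbitrary designs add chi-square tail probabilities over subsets. This method underlies the penalties of Birgé and Massart (2007) and the extended BIC of Chen and Chen (2008). It also underlies the corrected RIC of Zhang and Shen (2010), which takes $a=2\log d+2\log\log d$, and the sufficient condition $a-2\log d-\log\log d\to\infty$ of Kim, Kwon and Choi (2012). Fan, Shao and Zhou (2018) approximated the distribution of the maximal spurious correlation for random covariates, with explicit limits in the isotropic case.

No argument that uses only the number and the dimensions of the models can reach the RIC. If the $\binom dk$ model spaces of a fixed dimension $k$ were mutually orthogonal, their largest fit would be

$$kt+(k-2)\ell+O_P(1),\tag{1.3}$$

which exceeds $kt$ as soon as $k=3$. We show that spaces spanned by subsets of one list of $d$ vectors cannot behave in this way. Put

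$$r_k=\max\{\ell-\tfrac52\log k,\ \tfrac12\log k\}.\tag{1.4}$$

The two terms meet at $k=t^{1/3}$, so $r_k\ge\ell/6$ for all $k$. Our results, all for model (1.1) with $d\to\infty$, are as follows.

First, for every design and with probability tending to one,

$$F(S)\le|S|\,(t-r_{|S|}+5\log\ell)\quad\text{for all nonempty }S.$$

This is a lower bound on the residual sum of squares that any sparse model can attain on noise. For $|S|=k\le t^{o(1)}$ the bound is $k\{t-(1-o(1))\ell\}$, and orthogonal designs attain it.

Second, the worst-case probability that the RIC overfits is $(1+o(1))(\pi\log d)^{-1/2}$. Thus the Bonferroni bound for the $d$ single variables is asymptotically valid for the search over all $2^d$ subsets.

Third, under a condition on the signal strength, the global minimizer of (1.2) equals the oracle estimator with probability tending to one whenever $t-c\ell\le a\le2t$ with $c<1/6$. If the search is restricted to $t^{o(1)}$ variables, every $c<1$ is allowed and no $c>1$ is. For unrestricted search we do not determine the best $c$, which lies between $1/6$ and $1$.

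Section 2 develops inequalities for shifts hidden in Gaussian noise. Section 3 applies them to the spurious fit, and Section 4 derives the oracle properties.

## 2 Shifts Hidden in Gaussian Noise

We write $\gamma$ for the standard normal law in the relevant dimension, and $g$ for a vector with this law that is independent of the other variables. Relative entropy, Shannon entropy and mutual information are denoted by $\mathrm{KL}$, $H$ and $I$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve absolute constants unless stated otherwise. We assume that $d$ exceeds a large absolute constant.

Three known facts will be used.

**(F1)** For laws $P,Q$ and a $Q$-integrable function $\phi$, we have $E_Q\phi\le\mathrm{KL}(Q\|P)+\log E_Pe^\phi$.

**(F2)** Any law $Q$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(Q\|\gamma)$ (Talagrand, 1996).

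**(F3)** Let $\eta$ be bounded, let $W$ be an independent standard Brownian motion, and put $Y_r=r\eta+W_r$ for $0\le r\le1$. Let $m_r=E(\eta\mid Y_u,\,u\le r)$. Then $Y_r-\int_0^rm_u\,du$ is a standard Brownian motion (Fujisaki, Kallianpur and Kunita, 1972). Moreover, $I(\eta;Y)=\frac12\int_0^1E\|\eta-m_r\|^2dr$ (Duncan, 1970).

For a bounded random vector $\xi$, define

$$K(\xi)=\mathrm{KL}\{\mathrm{law}(\xi+g)\,\|\,\gamma\}=\tfrac12E\|\xi\|^2-I(\xi;\xi+g).\tag{2.1}$$

A long vector can have small $K$ if its direction is sufficiently unpredictable.

**Lemma 2.1** *Consider bounded random vectors on a common probability space.*

*(a) $K$ is convex in $\xi$, and $K\{E(\xi\mid\mathcal F)\}\le K(\xi)$ for every $\sigma$-field $\mathcal F$.*

*(b) Let $\mathbf w=(w_1,\dots,w_k)\in\mathbb R^{nk}$, and let $c_1,\dots,c_k\in[-1,1]$ be random, with any dependence on $\mathbf w$. Then*

$$K\Big(k^{-1/2}\sum_mc_mw_m\Big)\le K(\mathbf w)+k\log2.$$

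**Proof.** The log density of $\xi+g$ with respect to $\gamma$ is

$$\phi_\xi(y)=\log E\exp\{\langle\xi,y\rangle-\|\xi\|^2/2\},$$

which is convex and Lipschitz. By (F1), $K(\xi)$ is therefore the maximum of $E\phi(\xi+g)$ over convex Lipschitz $\phi$ with $Ee^{\phi(g)}=1$. Jensen's inequality gives Part (a).

For Part (b), draw signs $s_m$ with $E(s_m\mid\mathbf w,c_1,\dots,c_k)=c_m$. By Part (a), replacing $c_m$ by $s_m$ cannot decrease the left side. Neither can conditioning on $s=(s_m)$ and then averaging, because relative entropy is convex.

Given $s$, the map $\mathbf w\mapsto k^{-1/2}\sum s_mw_m$ sends $\gamma$ to $\gamma$. By data processing, the left side is thus at most the average conditional value of $K(\mathbf w)$. This average equals $K(\mathbf w)+I(s;\mathbf w+g)\le K(\mathbf w)+k\log2$. ∎

The next result says that two shifts which are hard to detect, and which share little information, have a small inner product whatever their lengths. Links between such overlaps and detection are studied by Bandeira et al. (2022). The proof uses the stochastic approach to entropy inequalities (see Lehec, 2013), and was suggested by a convexity theorem of Chen (2023).

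**Proposition 2.1** *If $\xi$ is bounded and $\eta$ takes finitely many values, then*

$$E\langle\xi,\eta\rangle\le K(\xi)+K(\eta)+2I(\xi;\eta).$$

**Proof.** Apply (F3) conditionally on $\xi$, with $W$ independent of $(\xi,\eta)$. Thus $m_r=E(\eta\mid\xi,Y_u,\,u\le r)$, and $N=Y_1-\int_0^1m_r\,dr$ is standard normal and independent of $\xi$. With $R=I(\eta;Y\mid\xi)$,

$$E\langle\eta,N\rangle=\int_0^1E\|\eta-m_r\|^2dr=2R.$$

Now apply (F1) with $P$ the law of $\eta$ and $Q$ its conditional law given $(\xi,Y)$. Since $N$ is a function of $(\xi,Y)$,

$$\phi_\eta(\xi+N)\ge E\{\langle\eta,\xi+N\rangle-\|\eta\|^2/2\mid\xi,Y\}-\mathrm{KL}(Q\|P).$$

The left side has expectation at most $K(\xi)$, again by (F1). The last term has expectation $I(\eta;\xi,Y)=I(\xi;\eta)+R$. Hence

$$K(\xi)\ge E\langle\xi,\eta\rangle+R-\tfrac12E\|\eta\|^2-I(\xi;\eta).$$

Finally, (2.1) gives $\frac12E\|\eta\|^2=K(\eta)+I(\eta;Y_1)\le K(\eta)+I(\xi;\eta)+R$. Substitution proves the claim. ∎

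For $M\ge1$, call $\xi$ *$M$-hidden* if $K(\xi/C)\le CM$ for an absolute constant $C$. By Lemma 2.1, this property survives the addition of two such vectors, multiplication by a random scalar in $[-1,1]$, and conditional expectation. We compose these operations only a bounded number of times, so all constants remain absolute.

**Lemma 2.2** *Let $\xi$ and $\eta$ be $M$-hidden, with norms at most $t^3$. Suppose that $\eta$ lies in a subspace of dimension at most $D$ determined by a finitely valued random variable $J$. Then*

$$E|\langle\xi,\eta\rangle|\lesssim M+I(\xi;J)+D\ell.$$

**Proof.** Multiplying $\eta$ by a random sign removes the absolute value. For each value of $J$, take a $t^{-3}$-net of the ball of radius $t^3$ in the corresponding subspace, with at most $(3t^6)^D$ points. Let $\eta'$ be the net point nearest to $\eta$.

Then $|\langle\xi,\eta-\eta'\rangle|\le1$. By (2.1), $\eta'-\eta$ is $1$-hidden, so $\eta'$ is $M$-hidden. Also

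$$I(\xi;\eta')\le I(\xi;J)+H(\eta'\mid J)\le I(\xi;J)+CD\ell.$$

Apply Proposition 2.1 to $\xi/C$ and $\eta'/C$. ∎

## 3 The Largest Spurious Fit

Take $\sigma=1$. Call a set $S$ independent if its columns are linearly independent. Let $p_k(a)$ be the probability that some independent set of size $k$ has $F(S)>ka$. We use the Chernoff bound

$$P(\chi_k^2>ka)\le(ea)^{k/2}e^{-ka/2},\qquad a\ge1.\tag{3.1}$$

### 3.1 Subsets of a given size

**Proposition 3.1** *For every design, every $k\le t$ and every $a\in[t-\ell,t]$,*

$$p_k(a)\le t^{-2}+\big\{C\ell^{3/2}e^{(t-a-r_k)/2}\big\}^k.\tag{3.2}$$

*For $k>t$, the bound holds for all $a\in[1,t]$ and without the term $t^{-2}$.*

The idea of the proof is as follows. If a fit of this size occurs with appreciable probability, the union bound is nearly tight. This forces the fitted vector to be hidden and the selected indices to be nearly independent. From these two properties we construct one unit vector $e_j$ for each column. The selected $e_j$ must have noise coordinates very close to $\pm\sqrt t$, and these coordinates nearly determine the fitted vector. A second union bound, restricted to such configurations, gives (3.2).

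**Proof.** For $k>t$, (3.1) gives $p_k(a)\le\{C\sqrt t\,k^{-1}e^{(t-a)/2}\}^k$, and $\sqrt t/k\le k^{-1/4}=e^{-r_k/2}$. Now let $k\le t$, and assume that $p=p_k(a)>t^{-2}$.

*Step 1: The selected model.* Let $\Omega$ be the event that some independent $k$-set has $ka<F(S)\le4kt$. By (3.1), the probability that any $k$-set exceeds $4kt$ is at most $(d^{-3}\sqrt{4et})^k\le t^{-2}/2$. Thus $\gamma(\Omega)\ge p/2$.

On $\Omega$, let $S$ be the first qualifying set in a fixed enumeration. A *state* is a pair $\omega=(\varepsilon,\mathbf i)$, where $\varepsilon\in\Omega$ and $\mathbf i=(i_1,\dots,i_k)$ is an ordering of $S$. Its fitted vector is

$$v=P_S\varepsilon=\sum_{m=1}^kb_mx_{i_m},\qquad\|v\|\le2t.$$

Consider any random state whose noise has density at most $t^4$ with respect to $\gamma$. Let $\Delta$ be the mean relative entropy of the conditional law of $\varepsilon-v$, given $(\mathbf i,v)$, with respect to the standard normal law on the range of $P_S^\perp=I_n-P_S$. We claim that

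$$k\log d-H(\mathbf i)\lesssim k\ell,\qquad\Delta\lesssim k\ell,\qquad K(v/2)\lesssim k\ell.\tag{3.3}$$

On the one hand,

$$E\,\mathrm{KL}\{\mathrm{law}(\varepsilon\mid\mathbf i)\|\gamma\}=\mathrm{KL}\{\mathrm{law}(\varepsilon)\|\gamma\}+I(\varepsilon;\mathbf i)\le4\ell+H(\mathbf i).$$

On the other hand, $\|v\|^2>ka$ always. By the chain rule and (3.1), the same quantity is at least

$$-\log P(\chi_k^2>ka)+\Delta\ge k\log d-Ck\ell+\Delta.$$

Both $k\log d-H(\mathbf i)$ and $\Delta$ are nonnegative, so the first two claims follow.

By (F2), applied given $(\mathbf i,v)$, there is a standard normal $g_0$, independent of $(\mathbf i,v)$, with

$$E\|\varepsilon-v-P_S^\perp g_0\|^2\le2\Delta.\tag{3.4}$$

We have $E\|P_Sg_0\|^2=k$, and (F2) couples $\varepsilon$ with a standard normal $G$ at mean squared distance at most $8\ell$. We may therefore write $v+g_0=G+\delta$ with $E\|\delta\|^2\lesssim k\ell$.

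The vector $(G+\delta)/2+\sqrt3g/2$ has the law of $v/2+g$, while $G/2+\sqrt3g/2$ has law $\gamma$. Joint convexity of relative entropy gives $K(v/2)\le E\|\delta\|^2/6$. This proves (3.3).

*Step 2: Replicas.* Let $\Pi$ be the law of a state when $\varepsilon\sim\gamma(\cdot\mid\Omega)$ and the ordering is uniform. Under $\Pi$, the pairs $(i_m,b_m)$ are identically distributed. The conditional law of $|b_1|$ given $i_1=j$ has no atoms, because for each $\mathbf i$ the coefficient $b_1$ is a nonzero linear function of $\varepsilon$. For each $j$ of positive probability, choose $\tau_j>0$ with

$$\Pi(|b_1|>\tau_j\mid i_1=j)=1/(2k).$$

From now on, $\omega$ has law $\Pi$ conditioned on $|b_m|\le\tau_{i_m}$ for all $m$. This event has probability at least $1/2$. Put $c_m=b_m/\tau_{i_m}\in[-1,1]$.

Given $\omega$, draw independent states $\omega^{(1)},\dots,\omega^{(k)}$, called replicas. If $i_m=j$, then $\omega^{(m)}$ has law $\Pi(\cdot\mid i_1=j,\ |b_1|>\tau_j)$. The unconditional law of each replica is at most $4k\Pi$. Its noise therefore has density at most $8kt^2\le t^4$, and (3.3) applies to each replica as well as to $\omega$.

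Let $J_m$ list the last $k-1$ indices of $\omega^{(m)}$, and let $J=(J_1,\dots,J_k)$. Define

$$w_m=\frac{\tau_{i_m}}{b_1^{(m)}}\,v^{(m)},\qquad u_j=E(w_m\mid i_m=j).$$

The vector $u_j$ does not depend on $m$. Set $u_j=0$ if $j$ never occurs. The multiplier in $w_m$ lies in $[-1,1]$, so $w_m$ and $u_{i_m}$ are $k\ell$-hidden.

The purpose of this construction is an exact cancellation: $c_mw_m-b_mx_{i_m}$ lies in the span of the columns listed in $J_m$. Consequently

$$V=v-\sum_mc_mw_m$$

lies in the span of the at most $k^2$ columns listed in $J$. Its conditional mean is

$$h=E(V\mid\omega)=v-\sum_mc_mu_{i_m}.$$

*Step 3: Three overlap bounds.* Let $\mathbf i_{-m}$ denote $\mathbf i$ without its $m$th entry. The first part of (3.3), applied to $\omega$ and to $\omega^{(m)}$, gives

$$I(i_m;\mathbf i_{-m})\lesssim k\ell,\qquad I(i_m;J_m)\lesssim k\ell.$$

Conditional independence and subadditivity of entropy then give

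$$I(i_m;\mathbf i_{-m},J_m)\lesssim k\ell,\qquad I(\mathbf i;J)\le\sum_mI(i_m;J_m)\lesssim k^2\ell.\tag{3.5}$$

The vector $v-c_mw_m$ is $k\ell$-hidden and lies in the span of the columns listed in $(\mathbf i_{-m},J_m)$. Apply Lemma 2.2 to it, with $\xi=u_{i_m}$, and average over the replica. This yields

$$E\big|\langle u_{i_m},v\rangle-c_m\|u_{i_m}\|^2\big|\lesssim k\ell.\tag{3.6}$$

The same lemma, with the line through $u_{i_{m'}}$ as the subspace, gives

$$E|\langle u_{i_m},u_{i_{m'}}\rangle|\lesssim k\ell,\qquad m\ne m'.\tag{3.7}$$

Next let $\mathbf w=(w_1,\dots,w_k)$. The difference $K(\mathbf w/2)-\sum_mK(w_m/2)$ is the relative entropy of the joint law of the $k$ blocks of $\mathbf w/2+g$ with respect to the product of their marginal laws. These blocks arise from $i_1,\dots,i_k$ through independent channels. By data processing, the difference is at most $\sum_mH(i_m)-H(\mathbf i)\lesssim k\ell$.

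Hence $K(\mathbf w/2)\lesssim k^2\ell$, and Lemma 2.1 shows that $V/\sqrt k$ and $h/\sqrt k$ are $k^2\ell$-hidden. Put

$$\Lambda=k^{5/2}\ell.$$

Let $\xi$ be any $k^2\ell$-hidden vector, of norm at most $t^3$, that is conditionally independent of the replicas given $\omega$. Then $I(\xi;J)\le I(\mathbf i;J)$. Lemma 2.2 with $\eta=V/\sqrt k$, together with (3.5), gives

$$E|\langle\xi,h\rangle|\le E|\langle\xi,V\rangle|\lesssim\Lambda.\tag{3.8}$$

*Step 4: Localization.* Put $e_j=u_j/\|u_j\|$, or any unit vector if $u_j=0$. These $d$ vectors are nonrandom. Define $q,z\in\mathbb R^k$ by

$$q_m=c_m\|u_{i_m}\|,\qquad z_m=\langle\varepsilon,e_{i_m}\rangle.$$

By (3.6), and (3.8) with $\xi=v$,

$$E\|q\|^2=E\langle v,v-h\rangle+O(k^2\ell)=E\|v\|^2+O(\Lambda).\tag{3.9}$$

Taking $\xi=h/\sqrt k$ in (3.8) gives $E\|h\|^2\lesssim k^3\ell$. Since $h$ is a function of $(\mathbf i,v)$, we have $E\langle P_S^\perp g_0,h\rangle=0$. Thus (3.4) and the Cauchy–Schwarz inequality give $|E\langle\varepsilon-v,h\rangle|\lesssim k^2\ell$. Because $\langle\varepsilon,v\rangle=\|v\|^2$, it follows that

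$$E\langle q,z\rangle=E\langle\varepsilon,v-h\rangle=E\|v\|^2+O(\Lambda).\tag{3.10}$$

Recall that $\|v\|^2>kt-k\ell$. Combining (3.9) and (3.10),

$$E\sum_m(t-z_m^2)+E\|z-q\|^2=kt-2E\langle q,z\rangle+E\|q\|^2\le C\Lambda.\tag{3.11}$$

The density bound on $\varepsilon$ implies that $P\{\max_j\langle\varepsilon,e_j\rangle^2>t+x\}\le t^4e^{-x/2}$ for $x\ge0$. Hence $E(z_m^2-t)_+\lesssim\ell$, and (3.11) remains true with $|t-z_m^2|$ in place of $t-z_m^2$.

Let $s\in\{-1,1\}^k$ be the sign vector of $z$. We have $(z_m-\sqrt t\,s_m)^2\le|z_m^2-t|$ and $|z_m-\sqrt t\,s_m|\le|z_m^2-t|/\sqrt t$. Therefore

$$E\|q-\sqrt t\,s\|^2\lesssim\Lambda,\qquad E\|z-\sqrt t\,s\|_1\lesssim\Lambda/\sqrt t.\tag{3.12}$$

We also need to localize $v$. Let $\bar v=E(v\mid\mathbf i,s)$, which lies in the range of $P_S$. Draw $\tilde\omega$ from the conditional law of $\omega$ given $(\mathbf i,s)$, conditionally independently of $\omega$ and the replicas. Apply (3.8) with $\xi=\tilde v$, and (3.6) to $\tilde\omega$. Then

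$$E\langle v,\tilde v\rangle=E\sum_mc_m\langle u_{i_m},\tilde v\rangle+O(\Lambda)=E\langle q,\tilde q\rangle+O(\Lambda).$$

Together with (3.9) and (3.12), this gives

$$E\|v-\bar v\|^2=E\|v\|^2-E\langle v,\tilde v\rangle=E\|q-E(q\mid\mathbf i,s)\|^2+O(\Lambda)\lesssim\Lambda.\tag{3.13}$$

*Step 5: The second union bound.* By (3.7), (3.12), (3.13) and Markov's inequality, the following hold together with probability at least $1/2$:

$$\begin{gathered}\|v-\bar v\|^2\le C\Lambda,\qquad\|z-\sqrt t\,s\|_1\le C\Lambda/\sqrt t,\\ \|q-\sqrt t\,s\|^2\le C\Lambda,\qquad\sum_{m\ne m'}|\langle u_{i_m},u_{i_{m'}}\rangle|\le Ck^3\ell.\end{gathered}\tag{3.14}$$

For fixed $(\mathbf i,s)$, let $A_{\mathbf i,s}$ be the set of $\varepsilon$ for which $(\varepsilon,\mathbf i)$ is a state with sign vector $s$ satisfying (3.14). Each ordering has weight $1/k!$, and the two conditioning events in the law of $\omega$ have total probability at least $p/4$. Thus

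$$\frac p8\le\frac1{k!}\sum_{\mathbf i,s}\gamma(A_{\mathbf i,s})\le\Big(\frac{2ed}k\Big)^k\max_{\mathbf i,s}\gamma(A_{\mathbf i,s}),\tag{3.15}$$

where $(\mathbf i,s)$ ranges over values of positive probability.

Fix a nonempty $A=A_{\mathbf i,s}$. Put $\kappa=\Lambda/k\ge1$ and $\gamma'=N(\bar v,\kappa P_S+P_S^\perp)$. On $A$,

$$\frac{d\gamma}{d\gamma'}=\kappa^{k/2}\exp\Big\{-\frac{\|v\|^2}2+\frac{\|v-\bar v\|^2}{2\kappa}\Big\}\le(C\kappa)^{k/2}e^{-ka/2}.\tag{3.16}$$

We claim that

$$\gamma'(A)\le\min\{1,\,C\kappa/\sqrt t\}^k.\tag{3.17}$$

First suppose that $k^3\ell\le c_0t$ for a sufficiently small absolute constant $c_0$. The third inequality in (3.14) gives $\|u_{i_m}\|\ge|q_m|\ge\sqrt t/2$ for every $m$. The fourth then shows that the off-diagonal entries of the Gram matrix of $e_{i_1},\dots,e_{i_k}$ have absolute sum at most $1/2$. Its eigenvalues are therefore at least $1/2$.

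Under $\gamma'$, the vector $z$ is Gaussian and its covariance matrix dominates this Gram matrix, so its density is at most $1$. The $L_1$ ball in (3.14) has volume $(2Ck\kappa/\sqrt t)^k/k!$, which proves (3.17) in this case. If instead $k^3\ell>c_0t$, then $\kappa/\sqrt t\ge\sqrt{c_0}$, and (3.17) is trivial.

Combining (3.15)–(3.17) with $\kappa=k^{3/2}\ell$ and $d=e^{t/2}$, we obtain

$$p\le\big[C\ell^{3/2}e^{(t-a)/2}\min\{k^{-1/4},\,k^{5/4}t^{-1/2}\}\big]^k.$$

The minimum equals $e^{-r_k/2}$, and (3.2) follows. ∎

### 3.2 All subsets

**Theorem 3.1** *Under model (1.1), for every $n$ and every design with sufficiently large $d$, the following holds with probability at least $1-C/\ell$:*

$$F(S)\le|S|\,(t-r_{|S|}+5\log\ell)\quad\text{for all nonempty }S.\tag{3.18}$$

**Proof.** Put $a_k=t-r_k+5\log\ell$. For large $d$ we have $t/2\le a_k\le t$ for $k\le d$, and $a_k\ge t-\ell$ for $k\le t$. Proposition 3.1 gives

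$$\sum_kp_k(a_k)\le t^{-1}+\sum_{k\ge1}(C/\ell)^k\lesssim1/\ell.$$

This covers independent sets. Any other set has the same span as a smaller independent set. Since $|k\,dr_k/dk|\le5/2$, the function $k\mapsto ka_k$ is increasing on $[1,d]$, so the bound extends to all sets. ∎

For $k\le t^{o(1)}$, the right side of (3.18) is $k\{t-(1-o(1))\ell\}$, and this cannot be improved. In an orthogonal design, the number of single variables with fit above $t-\ell-2\log k-x$ is binomial, with mean of order $ke^{x/2}$ for fixed $x$. The best $k$ variables therefore fit at least $k\{t-\ell-2\log k-O_P(1)\}$. For fixed $k$, the worst-case coefficient of $\ell$ is thus $-k$, in place of the $k-2$ in (1.3).

**Theorem 3.2** *Under model (1.1), fix $0\le c<1/6$, let $t-c\ell\le a\le t$, and put $\alpha=d\,P(\chi_1^2>a)$. As $d\to\infty$,*

$$\sup_{n,\mathbf X}P\{F(S)>a|S|\text{ for some }S\}=\alpha+O(\ell^3\alpha^2)=(1+o(1))\,\alpha,$$

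*with constants depending only on $c$. For the RIC, the supremum equals*

$$\frac1{\sqrt{\pi\log d}}+O\Big\{\frac{(\log\log d)^3}{\log d}\Big\}.$$

**Proof.** The normal tail expansion gives

$$\alpha=\sqrt{2/(\pi a)}\;e^{(t-a)/2}\{1+O(1/t)\}.$$

In particular, $t^{-1/2}\lesssim\alpha\lesssim t^{-5/12}$. An orthogonal design overfits with probability $1-(1-\alpha/d)^d\ge\alpha-\alpha^2/2$, which proves the lower bound.

For any design, the probability is at most $\sum_kp_k(a)$, and $p_1(a)\le\alpha$. The terms $t^{-2}$ in (3.2) add up to at most $1/t\lesssim\alpha^2$.

Since $r_k\ge\ell/6$, the expression in braces in (3.2) is at most $t^{-\theta}$ for some $\theta=\theta(c)>0$ and all large $d$. The sizes $k>1/\theta$ therefore contribute $O(1/t)$. For $2\le k\le1/\theta$, the same expression is $O(\ell^{3/2}\alpha)$, so these sizes contribute $O(\ell^3\alpha^2)$. ∎

Orthogonal designs are therefore asymptotically least favorable for the RIC. This holds even though, for every design of full column rank, the expected number of triples with $F(S)>3t$ tends to infinity.

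## 4 Oracle Properties

Let $S_0=\{j:\beta_j\ne0\}$. The oracle estimator is least squares on $S_0$, with all other coefficients set to zero. To prevent the omission of relevant variables, assume that

$$\|P_S^\perp\mathbf X\boldsymbol\beta\|^2\ge9\sigma^2t^2\,|S_0\setminus S|\quad\text{whenever}\quad|S\setminus S_0|\le2t\,|S_0\setminus S|.\tag{4.1}$$

This condition allows $d>n$, and it is vacuous when $\boldsymbol\beta=0$. If $\mathbf X^T\mathbf X/n$ has smallest eigenvalue $\rho_n>0$, it follows from

$$n\rho_n\min_{j\in S_0}\beta_j^2\ge36\sigma^2(\log d)^2.$$

**Theorem 4.1** *Consider any sequence of models (1.1) satisfying (4.1), with $d\to\infty$. Fix $c\ge0$. Let $a=n\lambda_n^2/\sigma^2$, possibly data dependent, satisfy $t-c\ell\le a\le2t$ with probability tending to one.*

*(i) If $c<1/6$, then with probability tending to one the oracle estimator is the unique global minimizer of (1.2).*

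*(ii) If the minimization is restricted to at most $k_d$ nonzero coefficients, where $|S_0|\le k_d\le t^{o(1)}$, the same conclusion holds for every $c<1$.*

*(iii) If $c>1$, the conclusion can fail with probability tending to one, with or without such a restriction $k_d\ge1$.*

**Proof.** Take $\sigma=1$. For $B$ disjoint from $S_0$, put $F_0(B)=\|(P_{S_0\cup B}-P_{S_0})\varepsilon\|^2$. This is the spurious fit for the design with columns $P_{S_0}^\perp x_j$. By Theorem 3.1, with probability tending to one,

$$F_0(B)\le(t-c\ell-1)|B|.\tag{4.2}$$

This holds for all $B$ in case (i), and for all $B$ with $|B|\le k_d$ in case (ii). By (3.1) and a union bound, with probability tending to one we also have

$$\|(P_{S_0}-P_{S_0\setminus A})\varepsilon\|^2\le4t|A|\quad\text{for all }A\subset S_0.\tag{4.3}$$

Work on these events and on $\{t-c\ell\le a\le2t\}$. Put $Q(S)=\|P_S^\perp\mathbf y\|^2+a|S|$. For a competing model $S\ne S_0$, let $A=S_0\setminus S$, $B=S\setminus S_0$ and $U=S\cup S_0$. By (4.2),

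$$\begin{aligned}Q(S)-Q(S_0)&=\|(P_U-P_S)\mathbf y\|^2-F_0(B)+a|B|-a|A|\\&\ge\|(P_U-P_S)\mathbf y\|^2+|B|-2t|A|.\end{aligned}\tag{4.4}$$

This is positive if $|B|>2t|A|$. Otherwise $A$ is nonempty, and (4.2) and (4.3) give

$$\|(P_U-P_S)\varepsilon\|^2\le\|(P_U-P_{S_0\setminus A})\varepsilon\|^2\le4t|A|+t|B|\le4t^2|A|.$$

Since $(P_U-P_S)\mathbf X\boldsymbol\beta=P_S^\perp\mathbf X\boldsymbol\beta$, condition (4.1) and the triangle inequality yield $\|(P_U-P_S)\mathbf y\|^2\ge t^2|A|$. Thus (4.4) is again positive.

Hence $S_0$ is the unique best model. Condition (4.1) with $S=S_0\setminus\{j\}$ shows that its columns are linearly independent, so its least squares coefficients are unique. This proves Parts (i) and (ii).

For Part (iii), take an orthogonal design with $\boldsymbol\beta=0$ and $a=t-c\ell$. Then $d\,P(\chi_1^2>a)\to\infty$, so some single variable improves on the empty model with probability tending to one. ∎

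Part (i) includes the RIC, so the restriction to finite $d$ in the conjecture of Li (2001) cannot be dropped. It also includes the RIC with an estimated variance, provided that $\widehat\sigma^2/\sigma^2=1+o_P(\ell/t)$.

**Remark.** The constants above are not optimized, and the results do not quantify the behavior at moderate $d$. The coefficient $1/6$ comes from the error term $\Lambda=k^{5/2}\ell$ at sizes $k$ near $t^{1/3}$. We know of no design that requires it, and we leave open whether Theorem 4.1(i) holds for every $c<1$.
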